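\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}
\title{On LDPC codes that exceed Gallager's girth bound and correct a linear number of errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallager's construction gives $(\gamma,\rho)$ regular LDPC codes of length $n$ and girth about $2\log_\lambda n$, where $\lambda=(\gamma-1)(\rho-1)$. We show that larger girth is compatible with linear guaranteed error correction. For bounded $\rho/\gamma\ge1$ and all large $\gamma$, there are codes of girth at least $(3-\epsilon)\log_\lambda n$ whose Tanner graphs are lossless expanders, so that serial and parallel bit flipping correct $\Omega(n)$ errors. Gallager's bound is also exceeded, by a constant factor, by $(5,8)$ regular codes on which serial bit flipping corrects $\Omega(n)$ errors, and by $(\gamma,2\gamma)$ regular codes of linear minimum distance for every $\gamma\ge3$. The codes are drawn at random over a Ramanujan graph of larger degree, and the construction fails with probability $\exp(-n^{\Omega(1)})$.
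\end{abstract}

\section{Introduction}
Much of what can be proved about iterative decoding of a low-density parity-check (LDPC) code rests on one of two properties of its Tanner graph. Large girth keeps the messages independent for many iterations. Expansion lets simple decoders correct a constant fraction of worst case errors. The best graphs known for the first purpose are algebraic, while the best for the second are random.

Fix a column weight $\gamma\ge3$ and a row weight $\rho\ge\gamma$, and let $\lambda=(\gamma-1)(\rho-1)$. The girth of a code of length $n$ is at most $4\log_\lambda n+O(1)$. Gallager \cite[App.~C]{gallager} attained $2\log_\lambda n-O(1)$, which we call \emph{Gallager's bound}. Randomized greedy methods stop at the same point \cite{linialsimkin}. Margulis \cite{margulis} introduced algebraic constructions. For equal degrees, these exceed the bound by a factor of $4/3$ \cite{lps}, and recent preprints reach $3/2$ \cite{threehalves} and $8/5$ \cite{eightfifths}.

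Random regular codes have linear minimum distance \cite{gallager}, and for $\gamma\ge5$ bit flipping corrects a linear number of errors on them \cite{zyablov}. Sipser and Spielman \cite{spielman} showed that expansion by a factor greater than $3\gamma/4$ is enough for this. Chilappagari \textit{et al.} \cite{source,journal} derived such expansion from the girth alone, by means of the Moore bound. Their guarantee is exponential in the girth. As they observed, it is not linear in the length; it is $O(\sqrt n)$ even at the largest conceivable girth.

The spectral properties of the algebraic graphs do not close this gap. Eigenvalues certify expansion by only half the degree \cite{kahale}. Near-Ramanujan graphs of logarithmic girth can expand this poorly \cite{mckenzie}, and some arithmetic Ramanujan graphs contain sublinear sets with no unique neighbor \cite{kamber}. The explicit lossless expanders of \cite{crvw,hlmrz} are assembled from pieces of constant size, which contain short cycles. We know of no earlier family of regular codes of positive design rate that exceeds Gallager's bound by a constant factor and has been shown to have even linear minimum distance.

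In this paper, we obtain infinite families of the following kinds.
\begin{enumerate}
\item For bounded $\rho/\gamma$ and large $\gamma$, codes of girth at least $(3-\epsilon)\log_\lambda n$ in which all sets up to a linear size expand by $(1-\epsilon)\gamma$. Both bit flipping algorithms correct $\Omega(n)$ errors on them.
\item Codes with $(\gamma,\rho)=(5,8)$ that exceed Gallager's bound by a constant factor, and on which serial bit flipping corrects $\Omega(n)$ errors. Five is the least column weight for which this is possible.
\item For every $\gamma\ge3$, codes with $\rho=2\gamma$ and linear minimum distance that exceed Gallager's bound by a constant factor. For $(3,6)$ codes the girth is at least $0.75\log_2n-O(1)$. Gallager's bound is about $0.602\log_2n$, and the bound for the algebraic codes of \cite{rosenthal} is about $0.574\log_2n$.
\end{enumerate}

We start from a Ramanujan graph of large girth, called the host, with degrees $D_1\ge\gamma$ and $D_2\ge\rho$. Put $\Lambda=(D_1-1)(D_2-1)$. We take a constant number of copies of each node, let each copy keep only $\gamma$ or $\rho$ of its edges, and join the copies at random. This preserves the girth. Our main theorem shows that sets up to a linear size then expand by
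\[
\gamma-\frac{1+\mu}{2}-\epsilon,\qquad \mu=\max\{1,\lambda/\sqrt\Lambda\}.
\]
When all four degrees are equal, this is the spectral bound $\gamma/2-\epsilon$. When $\Lambda\ge\lambda^2$, it is the optimal value $\gamma-1-\epsilon$. In between, raising the host degrees by a large constant factor makes the expansion lossless and, for large $\gamma$, costs almost nothing in girth. The argument of \cite{source} disposes of all sets below a polynomial size with certainty. This is why a constant number of copies suffices, and why the failure probability is $\exp(-n^{\Omega(1)})$. For comparison, the standard ensemble fails with inverse polynomial probability, and the sampler of \cite{applebaum} with probability $n^{-\omega(1)}$.

Several tools are borrowed. The construction is a variant of protograph lifting \cite{thorpe}. We use the non-backtracking walk of Alon, Hoory and Linial \cite{ahl}. Such walks were used to bound the density of small subgraphs of Ramanujan graphs in \cite{hmmp}. For small column weights we adapt the analysis of peeling by Janson and Luczak \cite{janson}. The girth of our hosts follows from the determinant estimate of \cite{threehalves}.

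Section~\ref{s2} collects background on decoding and on the hosts. Section~\ref{s3} gives the construction and proves the expansion theorem. Section~\ref{s4} excludes small stopping sets and trapping sets under weaker conditions, and Section~\ref{s5} discusses limitations.

\section{Preliminaries}\label{s2}
In this section, we fix notation, recall two sufficient conditions for error correction, and describe the graphs from which the construction starts.

\subsection{Graph Theory Notation}
A bipartite graph is $(d_1,d_2)$ regular if its left nodes (side~1) have degree $d_1$ and its right nodes (side~2) have degree $d_2$. The set of neighbors of $S$ is $\mathcal N(S)$. A walk is \emph{non-backtracking} if consecutive edges are distinct. A set of edges is connected if it forms a connected subgraph. Logarithms are natural unless a base is shown, and $H$ denotes entropy.

\begin{te}[Moore bound \cite{ahl}]\label{moore}
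A bipartite graph of girth at least $g$ and average degree at least $d\ge2$ has at least $(d-1)^{g/2-1}$ nodes.
\end{te}

\subsection{LDPC Codes, Bit Flipping and Expansion}
A $(\gamma,\rho)$ regular graph with $n$ left (variable) nodes defines a binary code of length $n$ and rate at least $1-\gamma/\rho$. Each right (check) node is satisfied when its neighbors sum to zero modulo two. Call a variable \emph{flippable} if more than half of its checks are unsatisfied. The serial bit flipping algorithm flips one flippable variable at a time, in any order. The parallel algorithm flips all of them at once. Both stop when none is left.

\begin{te}[\cite{spielman}]\label{ss}
Let $\epsilon>0$. Suppose that $|\mathcal N(S)|\ge(3/4+\epsilon)\gamma|S|$ for every set $S$ of at most $\alpha n$ variable nodes. Then both algorithms correct every pattern of fewer than $\alpha n/2$ errors.
\end{te}

\subsection{Decoding Failures and Cores}
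\begin{defn}
A \emph{$k$-core} is a nonempty subgraph in which every variable node has degree at least $k$ and every check node has degree at least two. It need not be maximal.
\end{defn}
\textit{Notes:}
\begin{enumerate}
\item A nonempty stopping set \cite{di}, and in particular the support of a nonzero codeword, is the set of variable nodes of a $\gamma$-core.
\item Suppose that the serial algorithm starts with $w$ errors. Each flip lowers the number of unsatisfied checks, so there are at most $\gamma w$ flips and at most $(\gamma+1)w$ final errors. Each final error has at least $\lceil\gamma/2\rceil$ satisfied checks, and each of these contains another error. The final errors, if any, are therefore the variable nodes of a $\lceil\gamma/2\rceil$-core. This is the necessary condition for a trapping set given in \cite{source}.
\end{enumerate}

\subsection{Ramanujan Graphs of Large Girth}
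Fix $3\le D_1\le D_2$, and write $D=D_2$ and $\Lambda=(D_1-1)(D_2-1)$.

\begin{defn}
A \emph{host} is a connected $(D_1,D_2)$ regular graph in which every adjacency eigenvalue $s\ne\pm\sqrt{D_1D_2}$ satisfies
\[
s=0\quad\mbox{or}\quad|s^2-D_1-D_2+2|\le2\sqrt\Lambda .
\]
We write $N$ for its number of edges and $g$ for its girth. A \emph{host family} is a sequence of hosts with $N\to\infty$ and $g=\Omega(\log N)$.
\end{defn}

The condition says that $s$ lies in the spectrum of the $(D_1,D_2)$ regular tree. For $D_1=D_2$ it is the usual Ramanujan property, so the bipartite graphs of \cite{lps} form host families. The next theorem combines known facts with the determinant estimate of \cite{threehalves}. We include the argument because we need the girth and the spectrum together, and also for unequal degrees.

\begin{te}\label{hosts}
Let $(D_1,D_2)$ be $(q+1,q+1)$ with $q$ an odd prime, or $(q+1,q^3+1)$ with $q$ any prime. Then there is a host family with $g\ge3\log_\Lambda N-O(1)$.
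\end{te}
\begin{IEEEproof}
Let $E$ be an imaginary quadratic field in which $q$ is ramified in the first case and inert in the second. There is a central division algebra of degree three over $E$ with a positive involution $*$ extending complex conjugation \cite[\S21]{mumford}. Let $\mathbf U=\{u:uu^*=1\}$. Then $\mathbf U(\mathbb R)$ is compact and $\mathbf U(\mathbb Q_q)$ is the quasi-split unitary group in three variables. Fix a $*$-stable order $\mathcal O$ containing the integers $\mathcal O_E$, and let $\Gamma=\mathbf U(\mathbb Q)\cap\mathcal O[1/q]$. We use the following facts.

(a) $\mathbf U(\mathbb Q_q)$ acts on the $(D_1,D_2)$ regular tree $T$, preserving its sides, with compact stabilizers \cite{tits}. An element that moves some node a distance $2\ell$ is conjugate to an element of $Ka^\ell K$. Here $K$ is the stabilizer of one of two fixed adjacent nodes, and $a$ is diagonal with entries of normalized absolute values $\Lambda^{1/2},1,\Lambda^{-1/2}$.

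(b) $\Gamma$ has finitely many orbits on $T$ \cite[Ch.~5]{platonov}.

(c) Every automorphic representation of $\mathbf U$ that is trivial at infinity and not one-dimensional is tempered at $q$ (\cite[Thm.~14.6.3]{rogawski} with \cite[Thm.~C]{harris}). Tempered representations contribute only eigenvalues in the spectrum of $T$. One-dimensional ones contribute only functions that are constant on each side. Hence the quotient of $T$ by a freely acting congruence subgroup of $\Gamma$ satisfies the eigenvalue condition; see \cite{ballantine} and \cite[\S1.3]{efmp}.

Let $p$ be a large prime that splits in $E$, and let $\Gamma_p=\{u\in\Gamma:u\equiv1\bmod p\}$. Then $\Gamma/\Gamma_p$ embeds in $\mathrm{GL}_3(\mathbb F_p)$. The reduced norm of an element of $\Gamma$ has absolute value one at every place, so it is one of at most six roots of unity. Thus $[\Gamma:\Gamma_p]\le6p^8$, and $\Gamma_p\backslash T$ has $N=O(p^8)$ edges.

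Suppose that $u\in\Gamma_p$, $u\ne1$, moves a node a distance $2\ell$. Since the algebra is a division algebra, the reduced norm of $u-1$ is a nonzero element of $p^3\mathcal O_E[1/q]$. Its complex modulus is at most $8$. By the product formula, its absolute value at the place over $q$ is at least $p^6/64$. It also equals
\[
\det u-(\det u)\operatorname{tr}u^{-1}+\operatorname{tr}u-1,
\]
which by (a) has absolute value $O(\Lambda^{\ell/2})$ there. So $2\ell\ge24\log_\Lambda p-O(1)$. For large $p$ the action is therefore free, and the quotient has the stated girth.
\end{IEEEproof}

\section{Expansion and Girth}\label{s3}
In this section, we build the Tanner graph from a host and prove that it expands. The proof compares the entropy of a random walk on a poorly expanding set with the entropy of its image in the host.

\subsection{Definitions}
Fix a host family, and let $d_1=\gamma$ and $d_2=\rho$ satisfy $3\le d_i\le D_i$. Let $M$ be a common multiple of $\binom{D_1-1}{d_1-1}$ and $\binom{D_2-1}{d_2-1}$.

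\begin{defn}
Let $X$ be a host. For each node $x$ on side $i$ and each set $I$ of $d_i$ edges at $x$, create $M/\binom{D_i-1}{d_i-1}$ nodes \emph{over} $x$. Give each of them one socket over every $e\in I$. Each edge $e$ now has $M$ sockets at either end. Join these by a uniformly random perfect matching, independently for each $e$. The resulting graph is $G=G(X,M)$, and $\pi:G\to X$ is the natural projection.
\end{defn}
\textit{Notes:}
\begin{enumerate}
\item $G$ is $(\gamma,\rho)$ regular, with $n=MN/\gamma$ variable nodes. At most $DM$ nodes lie over any host node.
\item The edges at a node of $G$ have distinct images. A cycle thus projects to a closed non-backtracking walk, and the girth of $G$ is always at least $g$.
\item Let $e\ne e'$ meet at a node $x$ on side $i$. Of the $M$ nodes over $x$ with a socket over $e$, a fraction $r_i=(d_i-1)/(D_i-1)$ also have one over $e'$. We have $r_1r_2=\lambda/\Lambda$.
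\item The line graph of $X$ has degree less than $2D$. By the standard count of connected subsets, $X$ has at most $N(2\eu D)^y$ connected sets of $y$ edges, and at most $N(12D)^y$ of size at most $y$.
\end{enumerate}

An event holds \emph{with overwhelming probability} if, for some $\theta>0$, it fails with probability at most $\exp(-n^\theta)$ for all large hosts in the family.

\begin{defn}
The \emph{shadow} of a subgraph $F$ of $G$ is the set of images of its edges. We write $m$ for the number of edges of $F$, and $m_e$ for the number over $e$. For $\delta>0$, a nonempty $F$ is \emph{$\delta$-solid} if every set $A$ of its nodes is incident with at least $(1+\delta)|A|$ of its edges.
\end{defn}

A $\delta$-solid graph has minimum degree at least two and average degree at least $2+2\delta$. It has at most $m$ nodes, and Theorem~\ref{moore} gives
\begin{equation}\label{m0}
m\ge m_0:=(1+2\delta)^{g/2-1}=N^{\Omega(1)}.
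\end{equation}

\subsection{The Main Theorem}
\begin{te}\label{main}
Let $\mu=\max\{1,\lambda/\sqrt\Lambda\}$ and $\epsilon>0$. There are constants $M$ and $\alpha>0$ such that, with overwhelming probability, every set $S$ of at most $\alpha n$ nodes on side $i$ of $G(X,M)$, $i=1,2$, satisfies
\[
|\mathcal N(S)|\ge\Big(d_i-\frac{1+\mu}{2}-\epsilon\Big)|S|.
\]
\end{te}
\begin{IEEEproof}
We prove three lemmas. The first limits the entropy of walks in a small part of the host.

\begin{lema}\label{walk}
There is a constant $C_1$, depending only on $D_1$ and $D_2$, with the following property. Let $W$ be a random non-backtracking walk of length $2t$ in $X$, from a left node $U$ to a left node $U'$. Suppose that $U$ and $U'$ have the same law, supported on at most $\Lambda^{-t}N$ nodes. Then
\[
H(W)-H(U)\le\tfrac t2\log\Lambda+\log(C_1t).
\]
\end{lema}
\begin{IEEEproof}
Let $Q_t$ count the non-backtracking walks of length $2t$ between left nodes, and let $B$ be the biadjacency matrix. Then $Q_1=BB^T-D_1I$ and
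\[
Q_{t+1}=\big(BB^T-(D_1+D_2-2)I\big)Q_t-\Lambda Q_{t-1}
\]
for $t\ge2$. For $t=1$ the last term is replaced by $D_1(D_2-1)I$.

Consider an eigenvector of $BB^T$, orthogonal to the constants, with eigenvalue $s^2$. If $s\ne0$, both characteristic roots of the recurrence have modulus $\sqrt\Lambda$, so the eigenvalue of $Q_t$ is $O(t\Lambda^{t/2})$. If $s=0$, it is $-D_1(1-D_1)^{t-1}$, which is $O(\Lambda^{t/2})$ since $D_1\le D_2$. On the constants the eigenvalue is $O(\Lambda^t)$.

Let $f$ be the law of $U$. The projection of the unit vector $\sqrt f$ on the constants has squared norm at most $D_1\Lambda^{-t}$. Hence $\langle\sqrt f,Q_t\sqrt f\rangle\le C_1t\Lambda^{t/2}$. By Jensen's inequality,
\begin{align*}
H(W)-H(U)&=\E\log\frac{\sqrt{f(U)f(U')}}{\Pr(W)}\\
&\le\log\langle\sqrt f,Q_t\sqrt f\rangle .
\end{align*}
\end{IEEEproof}

The second lemma says that a solid subgraph fills, on average, a constant fraction of the fibers that it uses.

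\begin{lema}\label{fill}
There are constants $C_2,C_3$, depending only on $D$ and $\delta$ and not on $M\ge2$, such that with overwhelming probability every $\delta$-solid subgraph with connected shadow $Y$ satisfies
\[
\sum_{e\in Y}m_e\log\frac M{m_e}\le C_2m,\qquad|Y|\le\frac{C_3m}{\log M}.
\]
\end{lema}
\begin{IEEEproof}
Let $L=DM$, let $\nu_x$ be the number of nodes of the subgraph over $x$, and put
\[
\Phi=\sum_em_e\log\frac L{m_e},\qquad\Psi=\sum_x\nu_x\log\frac L{\nu_x}.
\]
Give a node over $x$ the weight $\log(L/\nu_x)\ge0$, and an edge over $e$ the weight $\log(L/m_e)$. Since $m_e\le\nu_x$ when $x$ is an end of $e$, an edge weighs at least as much as either of its ends. Apply solidity to the nodes of weight greater than $s$ and integrate over $s\ge0$. This gives $\Phi\ge(1+\delta)\Psi$.

For a given $m$, there are at most $N(12D)^m4^m$ choices of $Y$, $(m_e)$ and $(\nu_x)$. Given these, the nodes can be chosen in at most $\prod_x\binom L{\nu_x}\le\eu^{\Psi+m}$ ways, and the sockets they use in at most $2^{Dm}$ ways. The chosen sockets are matched to each other with probability
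\[
\prod_e\binom M{m_e}^{-1}\le\prod_e(m_e/M)^{m_e}=D^m\eu^{-\Phi}.
\]
The probability that some such subgraph has $m$ edges and $\Phi>C_2m$ is therefore at most
\[
N(48\,\eu\,D^22^D)^m\exp\Big(-\frac{\delta C_2m}{1+\delta}\Big)\le N\eu^{-m}
\]
for large $C_2$. Summing over $m\ge m_0$ and using (\ref{m0}) proves the first claim.

At most $m/\sqrt M\le m/\log M$ edges of $Y$ have $m_e>\sqrt M$. Each other edge contributes at least $\frac12\log M$ to the sum in the first claim. So we may take $C_3=2C_2+1$.
\end{IEEEproof}

The third lemma says that few walks of $G$ lie over a typical walk of the host. Fix $t\ge2$, and take the host large enough that $2t<g$. For a non-backtracking walk $w$ of length $2t$ from a left node of $X$, let $Z(w)\le M$ be the number of walks in $G$ with image $w$. Put $z=M(\lambda/\Lambda)^{t-1}$. A host edge is \emph{overloaded} if it is the first edge of some $w$ with $Z(w)>2z$.

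\begin{lema}\label{load}
If $M$ is large enough in terms of $D,\delta$ and $t$, the following holds with overwhelming probability. For every $m\ge m_0$, every connected set $Y$ of at most $C_3m/\log M$ host edges contains at most $m/(tM)$ overloaded edges.
\end{lema}
\begin{IEEEproof}
The edges of $w$ are distinct. Let $Z_j$ be the number of walks over its first $j$ edges, so $Z_1=M$. Given the first $j-1$ matchings, the $j$th matching sends these walks to $Z_j$ uniformly chosen distinct sockets. Thus $Z_{j+1}$ is hypergeometric, with $Z_j$ draws and success fraction $r_1$ or $r_2$ according to the side. Comparison with sampling with replacement \cite[Thm.~4]{hoeffding} gives
\[
\E[y^{Z_{j+1}}\mid Z_j]\le(1+r_i(y-1))^{Z_j},\qquad y\ge1.
\]
Iterating, $\E\,2^{Z(w)}\le(1+r_1^{t-1}r_2^t)^M\le\eu^z$. So an edge is overloaded with probability at most $D^{2t}(\eu/4)^z$, which is at most $\eu^{-z/4}$ for large $M$.

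This event depends only on the matchings within distance $2t$ of the edge. Any $j$ edges include at least $j/K$ for which these neighborhoods are disjoint, where $K=K(D,t)$. A fixed $Y$ therefore violates the claim with probability at most $2^{|Y|}\eu^{-cm}$, where
\[
c=\frac{z}{4tMK}=\frac{(\lambda/\Lambda)^{t-1}}{4tK}
\]
does not depend on $M$. The sum over $Y$ is at most $N(24D)^{C_3m/\log M}\eu^{-cm}$. For large $M$ this is at most $N\eu^{-cm/2}$, and we sum over $m\ge m_0$.
\end{IEEEproof}

We now prove the theorem. Put $\sigma=(1+\mu)/2+\epsilon>1$ and $\delta=(\sigma-1)/(\sigma+1)$. Choose $t\ge2$ so that
\begin{equation}\label{choice}
(t-1)\log\frac{\mu+2\epsilon}{\mu}>C_2+\log(2C_1\Lambda t).
\end{equation}
Then choose $M$ as in Lemma~\ref{load}, and let $\alpha=\Lambda^{-t}/(DM)$. Assume that the conclusions of Lemmas~\ref{fill} and~\ref{load} hold.

For a set $S$ on side $i$, let $\deg_S(u)$ be the number of neighbors of $u$ in $S$, and define
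\[
\loss(S)=d_i|S|-|\mathcal N(S)|=\sum_{u\in\mathcal N(S)}(\deg_S(u)-1).
\]
Suppose that $\loss(S)>\sigma|S|$ for some $S$ with $|S|\le\alpha n$, and take $S$ minimal under inclusion. Let $F$ be the subgraph induced by $S$ and the nodes with $\deg_S\ge2$. This is the reduced graph of \cite{source}. It is connected, because loss is additive over its components.

We check that $F$ is $\delta$-solid. Let $A$ be a set of its nodes, $A'=A\cap S$ and $A''=A\setminus S$. By minimality,
\begin{align*}
\sigma|A'|&\le\loss(S)-\loss(S\setminus A')\\
&=\sum_{u\in\mathcal N(S)}\min\{\deg_{A'}(u),\deg_S(u)-1\}.
\end{align*}
So $A$ is incident with at least $|A''|+\sigma|A'|$ edges of $F$. It is also incident with at least $2|A''|$. Averaging these bounds with weights $1-\delta$ and $\delta$ gives $(1+\delta)|A|$.

Let $a,b\ge2$ be the average degrees of $F$ on $S$ and on the other side. Then $a(1-1/b)=\loss(S)/|S|>\sigma$, and
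\begin{align*}
&(a-1)(b-1)-\big(2a(1-1/b)-1\big)\\
&\qquad=(b-2)\big(a(1-1/b)-1\big)\ge0 .
\end{align*}
Hence $(a-1)(b-1)>2\sigma-1=\mu+2\epsilon$. Write $d(u)$ for degrees in $F$. Since $x\log(x-1)$ is convex for $x\ge2$,
\[
h:=\frac1m\sum_{u}d(u)\log(d(u)-1)>\log(\mu+2\epsilon).
\]

Let $W$ be the following random walk of length $2t$ in $F$. Its first edge is uniform and directed from left to right. Each later edge is uniform among the non-backtracking continuations. Every edge of $W$ is then uniformly distributed, and so
\begin{equation}\label{lower}
H(W)\ge\log m+(t-1)h .
\end{equation}

Let $U$ be the first node of $\pi W$. It is determined by the first edge of $\pi W$, which equals $e$ with probability $m_e/m$. Lemma~\ref{fill} thus gives $H(U)\le\log(m/M)+C_2$. The last node of $\pi W$ has the same law as $U$, supported on at most $m\le D\alpha n\le\Lambda^{-t}N$ nodes. By Lemma~\ref{walk},
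\begin{equation}\label{up1}
H(\pi W)\le\log\frac mM+C_2+\frac t2\log\Lambda+\log(C_1t).
\end{equation}
By Lemmas~\ref{fill} and~\ref{load}, the first edge of $\pi W$ is overloaded with probability at most $1/t$. As $\lambda\le\Lambda$ and $(1-1/t)(t-1)\ge t-2$,
\begin{align}
H(W\mid\pi W)&\le\E\log Z(\pi W)\nonumber\\
&\le\log(2M)+(t-2)\log(\lambda/\Lambda).\label{up2}
\end{align}
Adding (\ref{up1}) and (\ref{up2}) and comparing with (\ref{lower}) gives
\begin{align*}
(t-1)h&\le C_2+\log(2C_1\Lambda t)+(t-2)\log(\lambda/\sqrt\Lambda)\\
&\le C_2+\log(2C_1\Lambda t)+(t-1)\log\mu .
\end{align*}
This contradicts (\ref{choice}).
\end{IEEEproof}

\begin{cor}\label{lossless}
Let $0<\epsilon<1/4$ and $K\ge1$. For all large enough $\gamma$ and all $\rho$ with $\gamma\le\rho\le K\gamma$, there are $\alpha>0$ and infinitely many $(\gamma,\rho)$ regular Tanner graphs with the following properties. The girth is at least $(3-\epsilon)\log_\lambda n$. Every set $S$ of at most $\alpha n$ nodes on side $i$ has at least $(1-\epsilon)d_i|S|$ neighbors. Both bit flipping algorithms correct every pattern of fewer than $\alpha n/2$ errors.
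\end{cor}
\begin{IEEEproof}
Take a prime $q$ between $\rho/\epsilon$ and $2\rho/\epsilon$, and the $(q+1,q+1)$ hosts of Theorem~\ref{hosts}. For large $\gamma$ we have $\mu\le\epsilon\gamma$, and hence $(1+\mu)/2+\epsilon\le\epsilon\gamma$. The girth is at least $3\log_\Lambda n-O(1)$, and $\log\Lambda/\log\lambda\to1$ as $\gamma\to\infty$. Apply Theorems~\ref{main} and~\ref{ss}.
\end{IEEEproof}

\begin{cor}
Let $3\le\gamma\le\rho$ and $\epsilon>0$. Let $q\ge\lambda$ be a prime, and use the $(q+1,q+1)$ hosts of Theorem~\ref{hosts}. For suitable constants $M$ and $\alpha>0$, the graph $G$ has girth at least $\frac32\log_qn-O(1)$, and with overwhelming probability all sets of at most $\alpha n$ variable nodes expand by $\gamma-1-\epsilon$. If $\gamma\ge5$ and $\epsilon<1/4$, both algorithms then correct $\Omega(n)$ errors.
\end{cor}

This is the case $\mu=1$. The factor $\gamma-1$ cannot be improved, since a set $S$ that is connected through its checks has at most $(\gamma-1)|S|+1$ neighbors.

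\section{Peeling and Trapping Sets}\label{s4}
In this section, we exclude small cores directly, which allows hosts of smaller degree. The gain comes from studying the largest core over a given shadow, which is found by peeling, instead of an arbitrary one.

For $3\le k\le\gamma$, define
\[
\kappa=\max_{0\le j\le D_1-2}\ \sum_{i=k-2}^{\gamma-2}\frac1{i+1}\,
\frac{\binom ji\binom{D_1-2-j}{\gamma-2-i}}{\binom{D_1-2}{\gamma-2}}\ \le\ \frac1{k-1}.
\]

\begin{te}\label{cores}
Let $3\le k\le\gamma$, and suppose that either
\begin{enumerate}
\item[(a)] $\kappa\lambda<\sqrt\Lambda$, or
\item[(b)] $k=3$, $(\gamma,\rho)=(3,6)$ and $(D_1,D_2)=(3,9)$.
\end{enumerate}
Then there are constants $M$ and $\alpha>0$ such that, with overwhelming probability, $G(X,M)$ has no $k$-core with at most $\alpha n$ variable nodes.
\end{te}
\begin{IEEEproof}
Put $k_1=k$ and $k_2=2$. In a $k$-core, any $j_1$ variable nodes and $j_2$ check nodes are incident with at least $\max\{3j_1,2j_2\}\ge\frac65(j_1+j_2)$ edges. So $k$-cores are $\frac15$-solid, and we use (\ref{m0}) and Lemma~\ref{fill} with $\delta=\frac15$.

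For a set $Y$ of host edges, let $F_Y$ be the union of all $k$-cores whose shadows lie in $Y$. Let $\mathcal B(Y,m)$ be the event that $F_Y$ has $m$ edges and its shadow is all of $Y$. We will find $\beta,\eta>0$, independent of $M$, and $R=O((\log M)^D)$ such that
\begin{equation}\label{goal}
\Pr\mathcal B(Y,m)\le2(2R)^{2|Y|}\eu^{-\eta m/2}
\end{equation}
whenever $M$ is large and $1\le|Y|\le\beta N$.

This suffices, with $\alpha=\beta/M$. Indeed, a $k$-core with at most $\alpha n$ variable nodes has at most $\beta N$ edges. If $Y$ is the shadow of one of its components, then $\mathcal B(Y,m)$ holds for some $m\ge m_0$. By Lemma~\ref{fill}, applied to $F_Y$, we may assume that $|Y|\le C_3m/\log M$. The sum of (\ref{goal}) over all such connected $Y$ is at most
\[
2N(48DR^2)^{C_3m/\log M}\eu^{-\eta m/2}.
\]
Since $\log R=O(\log\log M)$, this is at most $2N\eu^{-\eta m/4}$ for large $M$, and we sum over $m\ge m_0$.

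Fix $Y$. From now on, $m_e$ and $d(u)$ refer to $F_Y$.

\begin{lema}\label{peel}
One can generate $G$ together with independent uniform \emph{marks} in $[0,1]$ on the sockets, \emph{levels} $p^1_e,p^2_e\in(0,1]$ at the left and right ends of each $e\in Y$, and sets $\mathcal V_e\subset[0,1]$ for $e\in Y$, so that the following hold.
\begin{enumerate}
\item[(i)] At each node of $F_Y$, the sockets used by $F_Y$ are exactly the sockets over $Y$ whose marks are below their levels.
\item[(ii)] Exactly $m_e$ points of $\mathcal V_e$ are below $p^1_ep^2_e$.
\item[(iii)] The sets $\mathcal V_e$ are independent of each other, and each is distributed as $M$ independent uniform points.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
At the start, all sockets over $Y$ are \emph{free} and all levels equal one. A node on side $i$ is \emph{weak} if it has at least one but fewer than $k_i$ free sockets. While there is a weak node, select a free socket of such a node by a fixed rule that ignores the marks. Match it to the free socket of largest mark at the other end of the same host edge, and lower the level at that end to this mark. Both sockets cease to be free. When no weak node is left, complete all the matchings uniformly at random.

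By induction, given the pairs and levels revealed so far, the marks of the free sockets are independent and uniform below their levels. Each partner is therefore a uniformly chosen free socket, and $G$ has the correct law.

The sockets that are free at the end form a $k$-core or the empty graph. Conversely, no edge of a $k$-core over $Y$ is matched during the peeling, since the first such edge would have no weak end. So the free sockets are those of $F_Y$. A node of $F_Y$ was never weak. Each of its other sockets over $Y$ was thus taken as a maximum, and has a mark at or above the final level. This proves (i).

Consider a step on $e$ when $j$ sockets are free at each end. It multiplies $p^1_ep^2_e$ by a factor $B_{e,j}$ which, given the past, is distributed as the maximum of $j$ uniform variables. Supply independent factors for the steps that never occur. Then all the $B_{e,j}$ are independent. The products $B_{e,M}\cdots B_{e,j}$, for $j=M,\dots,1$, are distributed as $M$ uniform points in decreasing order. Taking these as $\mathcal V_e$ gives (ii) and (iii).
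\end{IEEEproof}

For distinct edges $e,e'$ at a host node $x$, let $m_{ee'}$ be the sum of $1/(d(u)-1)$ over the nodes $u$ of $F_Y$ over $x$ that use sockets over both. Then $m_{ee'}=m_{e'e}$, and $\sum_{e'}m_{ee'}=m_e$ at either end of $e$.

We next compute what these counts would be for fixed levels. Let $x$ be on side $i$, and let $p$ be a vector of levels at $x$, with $p_e=0$ for $e\notin Y$. For $u$ over $x$, let $J$ be the set of $e$ such that $u$ has a socket over $e$ with mark below $p_e$. Define
\begin{align*}
\phi_e(u,p)&=\mathbf 1\{e\in J,\ |J|\ge k_i\},\\
\phi_{ee'}(u,p)&=\mathbf 1\{e,e'\in J,\ |J|\ge k_i\}/(|J|-1),
\end{align*}
the latter being zero when the indicator is. Their sums over $u$ have means $Mp_e\,a_e(p)$ and $Mp_ep_{e'}\,\omega_{ee'}(p)$, where
\begin{align*}
a_e(p)&=\Pr(T\ge k_i-1),\\
\omega_{ee'}(p)&=r_i\,\E\big[\mathbf 1\{T'\ge k_i-2\}/(T'+1)\big].
\end{align*}
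Here $T=|J\setminus\{e\}|$ for a uniform node over $x$ with a socket over $e$, and $T'=|J\setminus\{e,e'\}|$ for a uniform node with sockets over both. The function $\omega_{ee'}$ is multilinear in $p$, so its maximum on the cube is attained at a zero-one vector. Hence
\begin{equation}\label{omega}
\omega_{ee'}\le r_1\kappa\ \mbox{ on side 1},\qquad\omega_{ee'}\le r_2\ \mbox{ on side 2}.
\end{equation}

The actual levels depend on the marks, so we round them. Fix a small $\epsilon>0$ and let $M\ge1/\epsilon$. Round each positive level $p$ up to the nearest point $P$ of the grid
\[
\{\eu^{-\epsilon j}:0\le j\le j_0\},\qquad j_0=\lceil\epsilon^{-1}\log M\rceil.
\]
Then $P-p\le\epsilon$, and either $P\le\eu^\epsilon p$ or $P\le1/M$. For a rounded vector $P$ at $x$, put
\[
\bar a_e=a_e(P)+D\epsilon,\qquad\bar\omega_{ee'}=\omega_{ee'}(P)+D\epsilon.
\]
There is one exception. At left nodes in case (b), put $\bar\omega_{ee'}=\omega_{ee'}(P)=P_{e''}/2$, where $e''$ is the third edge. Let $R=D^2(j_0+1)^D$. In the sums below, pairs are ordered and terms with zero counts are omitted.

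\begin{lema}\label{three}
There is $\eta=\eta(D,\epsilon)>0$ such that, outside an event of probability at most $2(2R)^{2|Y|}\eu^{-\eta m/2}$, the event $\mathcal B(Y,m)$ implies
\begin{align}
\sum_x\sum_{e,e'}m_{ee'}\log\frac{m_{ee'}}{MP_eP_{e'}\bar\omega_{ee'}}&\le3\epsilon m,\label{i1}\\
\sum_em_e\log\frac{m_e}{MP^2_e\,\bar a_e}&\le2\epsilon m,\label{i2}\\
\sum_em_e\log\frac{MP^1_eP^2_e}{m_e}&\le4\epsilon m.\label{i3}
\end{align}
The $P$'s are the rounded final levels. In (\ref{i1}) they are taken at $x$, and in (\ref{i2}) $\bar a_e$ is taken at the right end of $e$.
\end{lema}
\begin{IEEEproof}
Let $I(z,\bar z)=z\log(z/\bar z)-z+\bar z$. Let $I^+$ equal $I$ when $z\ge\bar z$ and zero otherwise, and let $I^-=I-I^+$. Then $I^+$ is increasing in $z$ and $I^-$ is decreasing. If $Z$ is a sum of independent variables in $[0,1]$, the Chernoff bound gives $\Pr(I^+(Z,\bar z)>s)\le\eu^{-s}$ when $\E Z\le\bar z$. The same holds for $I^-$ when $\E Z=\bar z$. With $s=\log(z/\bar z)$ we have $I/z=s-1+\eu^{-s}$, which is convex and vanishes only at $s=0$. So for some $K=K(\epsilon)$,
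\begin{equation}\label{convex}
z\,|\log(z/\bar z)|\le\epsilon z+KI(z,\bar z).
\end{equation}

Fix a node $x$ incident with $Y$, and any rounded vector $P$ at $x$. Let
\[
Z_{ee'}=\sum_u\sup_p\phi_{ee'}(u,p),
\]
with the supremum over all $p$ that round to $P$, and define $Z_e$ likewise. A summand of $Z_{ee'}$ vanishes unless the marks over $e,e'$ are below $P_e,P_{e'}$. It equals $\phi_{ee'}(u,P)$ unless one of the other marks of $u$ lies within $\epsilon$ below its rounded level. Hence $\E Z_{ee'}\le MP_eP_{e'}\bar\omega_{ee'}$, and similarly $\E Z_e\le MP_e\bar a_e$. In the exceptional case $\phi_{ee'}$ is increasing in $p$, so the bound holds there too.

Let $\xi_x$ be the largest value of $I^+$ over these at most $R$ sums, each compared with the stated bound on its mean. Sums whose bound is zero vanish and are ignored. For $e\in Y$, let $\xi_e$ be the largest value of
\[
I^-\big(|\mathcal V_e\cap[0,v)|,\,Mv\big)
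\]
over the at most $R$ numbers $v=\eu^{-2\epsilon}PP'$ with $P,P'$ in the grid. Each $\xi$ satisfies $\E\,\eu^{\xi/2}\le2R$. The $\xi_x$ are independent and number at most $2|Y|$. The $\xi_e$ are independent of each other. By Markov's inequality, outside an event of the stated probability,
\[
\sum_x\xi_x\le\eta m\quad\mbox{and}\quad\sum_e\xi_e\le\eta m.
\]
Take $\eta=\epsilon/(KD^2)$.

At the rounded final levels, Lemma~\ref{peel}(i) gives $m_{ee'}\le Z_{ee'}$ and $m_e\le Z_e$. By (\ref{convex}), each term of (\ref{i1}) is at most $\epsilon m_{ee'}+K\xi_x$. Since the $m_{ee'}$ sum to $2m$, (\ref{i1}) follows. The proof of (\ref{i2}) is the same.

For (\ref{i3}), note that $m_e\ge1$ for $e\in Y$. The term for $e$ is thus nonpositive if either rounded level is at most $1/M$. Otherwise $v=\eu^{-2\epsilon}P^1_eP^2_e\le p^1_ep^2_e$, and Lemma~\ref{peel}(ii) gives $|\mathcal V_e\cap[0,v)|\le m_e$. By (\ref{convex}), the term is then at most $3\epsilon m_e+K\xi_e$.
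\end{IEEEproof}

To prove (\ref{goal}), it remains to show that for small $\epsilon$ and $\beta$, the inequalities (\ref{i1})--(\ref{i3}) cannot all hold on $\mathcal B(Y,m)$.

Consider the Markov chain on $X$ that starts along $e$, from left to right, with probability $m_e/m$, and passes from $e$ to $e'$ at its current node with probability $m_{ee'}/m_e$. It is non-backtracking. By the symmetry of $m_{ee'}$, each of its edges has the law $m_e/m$. Its entropy per two steps is
\[
h=\frac1m\sum_x\sum_{e,e'}m_{ee'}\log\frac{m_e}{m_{ee'}}.
\]
With $\beta=\Lambda^{-t}$, Lemma~\ref{walk} gives $(t-1)h\le\frac t2\log\Lambda+\log(C_1t)$. Taking $t$ large, we get
\begin{equation}\label{hup}
h\le\tfrac12\log\Lambda+\epsilon.
\end{equation}
In the other direction, (\ref{i1}) gives
\begin{align*}
mh\ge{}&2\sum_em_e\log\frac{m_e}{MP^1_eP^2_e}\\
&-\sum_x\sum_{e,e'}m_{ee'}\log\bar\omega_{ee'}-3\epsilon m,
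\end{align*}
and then (\ref{i3}) gives
\begin{equation}\label{hlow}
h\ge-\frac1m\sum_x\sum_{e,e'}m_{ee'}\log\bar\omega_{ee'}-11\epsilon.
\end{equation}

In case (a), (\ref{omega}) and (\ref{hlow}) give
\[
h\ge-\log\big((r_1\kappa+D\epsilon)(r_2+D\epsilon)\big)-11\epsilon.
\]
As $\epsilon\to0$, the right side tends to $\log(\Lambda/(\kappa\lambda))>\frac12\log\Lambda$. This contradicts (\ref{hup}).

In case (b), the three edges at a left node have the same $m_e$, and $m_{ee'}=m_e/2$ there. The left nodes therefore contribute $\sum_em_e\log(P^1_e/2)$ to the double sum in (\ref{hlow}). Adding (\ref{i2}) and (\ref{i3}) gives
\[
\sum_em_e\log P^1_e\le\sum_em_e\log\bar a_e+6\epsilon m.
\]
Hence, with the maximum taken over right nodes,
\[
h\ge\log2-\log\max(\bar a_e\bar\omega_{ee'})-17\epsilon.
\]
At a right node, let $y=\Pr(T'\ge1)$. Then $\omega_{ee'}\le\frac58(1-y/2)$. A check with a socket over $e$ also has one over $e'$ with probability $5/8$. Otherwise it has five sockets among the remaining seven edges, instead of the four that define $T'$. Deleting one of the five at random spares any given socket with probability $4/5$, so in this case $T\ge1$ with probability at most $5y/4$. Thus $a_e\le\frac58+\frac{15}{32}y$, and
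\[
a_e\omega_{ee'}\le\frac{25}{64}\Big(1+\frac{3y}4\Big)\Big(1-\frac y2\Big)\le\frac{25}{64}\cdot\frac{25}{24}<0.41.
\]
For small $\epsilon$ we obtain $h>\log4.8$. This contradicts (\ref{hup}), as $\sqrt\Lambda=4$.
\end{IEEEproof}

With the hosts of Theorem~\ref{hosts}, $G$ has girth at least $3\log_\Lambda n-O(1)$. This exceeds Gallager's bound by a constant factor whenever $\Lambda^2<\lambda^3$.

\begin{cor}
Let $3\le\gamma\le\rho$, and suppose that $\rho=2\gamma$ or $16(\rho-1)\le(\gamma-1)^3$. Then there are $c>2$, $\alpha>0$ and infinitely many $(\gamma,\rho)$ regular codes of girth at least $c\log_\lambda n$ in which every nonempty stopping set, and hence the support of every nonzero codeword, has size greater than $\alpha n$. For $(3,6)$ codes the girth is at least $\frac34\log_2n-O(1)$.
\end{cor}
\begin{IEEEproof}
For $(3,6)$, use case (b) with $q=2$ and $\Lambda=16$. In the other cases take $k=\gamma$, so that (a) holds if $\rho-1<\sqrt\Lambda$. For $(4,8)$, $(5,10)$ and $(6,12)$, use hosts of degrees $(4,28)$, $(12,12)$ and $(14,14)$. The pairs $(\lambda,\sqrt\Lambda)$ are $(21,9)$, $(36,11)$ and $(55,13)$, and each satisfies $\Lambda^2<\lambda^3$.

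If $16(\rho-1)\le(\gamma-1)^3$, use degrees $(q+1,q+1)$ for a prime $q$ with $\rho-1<q<2(\rho-1)$. Then $\Lambda^2<16(\rho-1)^4\le\lambda^3$. This covers $\rho=2\gamma$ for all $\gamma\ge7$.
\end{IEEEproof}

\begin{cor}
There are $\alpha>0$ and infinitely many $(5,8)$ regular codes of girth at least $2.08\log_\lambda n$ on which the serial bit flipping algorithm, in any order, corrects every pattern of at most $\alpha n$ errors.
\end{cor}
\begin{IEEEproof}
Use hosts of degrees $(12,12)$ and $k=3$, so $\lambda=28$ and $\Lambda=121$. For $j=0,\dots,10$, the sum defining $\kappa$, multiplied by $120$, equals
\[
0,\ 18,\ \tfrac{92}3,\ \tfrac{155}4,\ 43,\ \tfrac{265}6,\ 43,\ \tfrac{161}4,\ \tfrac{110}3,\ 33,\ 30.
\]
So $\kappa=53/144$ and $\kappa\lambda=371/36<11$. By Theorem~\ref{cores}, every $3$-core has $\Omega(n)$ variable nodes. A failure on $w$ errors would produce a $3$-core with at most $6w$ variable nodes. Finally, $3\log28/\log121>2.08$.
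\end{IEEEproof}

\textit{Remark:} For $\gamma=3$ or $4$ and girth greater than eight, a shortest cycle is a trapping set \cite{journal}. These algorithms then fail on $O(\log n)$ errors, so the column weight cannot be lowered.

\section{Discussion}\label{s5}
Theorems~\ref{main} and~\ref{cores} use nothing about the host except its spectrum and its girth. Suppose that for arbitrarily large $D$ there are bipartite Ramanujan graphs of degree $D$ and girth $(c-o(1))\log_{D-1}N$. Taking $\gamma$ and $\rho$ to be small constant fractions of $D$ then gives lossless expanders of girth at least $(2c-\epsilon)\log_\lambda n$. The graphs of \cite{lps} yield $8/3-\epsilon$, with no appeal to Theorem~\ref{hosts}. The Ramanujan graphs with $c=8/5$ announced in \cite{eightfifths} would yield $16/5-\epsilon$. Any later increase in the girth of Ramanujan graphs of large degree carries over in the same way.

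The results have three limitations. First, they are asymptotic: the constant $M$ is very large and $\alpha$ is very small. Second, the construction is random. Given the host, it can be sampled in linear time and fails with subexponentially small probability, but we have no efficient test for success. Third, for a fixed column weight our conditions require $\sqrt\Lambda=\Omega(\rho)$, so Gallager's bound is exceeded only for row weights up to some function of $\gamma$. We do not know whether it can be exceeded with linear minimum distance for all $(\gamma,\rho)$, or together with the optimal expansion $\gamma-1-\epsilon$.

\end{document}
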